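# How Many Rewards Make Inverse Reinforcement Learning as Easy as Standard Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the offline formulation of inverse reinforcement learning (IRL) due to Zhao, Wang and Bai, the learner returns one reward for every parameter in a class $\Theta$, to be optimized later in a new environment. Their sample complexity exceeds that of a single-parameter problem by a log-covering factor, which can be as large as the number of states.

We show that this factor is the cost of returning *one* reward per parameter. If the learner may return $M$ rewards, whose expected returns are combined by a concave rule, the minimax number of episodes needed for transfer is

$$
\frac{H^4SC}{\epsilon^2}\Big(1+\frac{\Lambda}{H+M}\Big),
$$

up to constants and one logarithm in the first term. Here $H$ is the horizon, $S$ the number of states, $C$ a concentrability coefficient, and $\Lambda\le HS$ the metric entropy of $\Theta$. Max-min planning over an explicit ensemble attains this rate. The lower bound assumes neither accuracy nor pessimism of the rewards. Up to logarithms, it also holds for arbitrary combination rules and a target known in advance.

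## 1 Introduction

IRL infers rewards from the behavior of an expert (Ng and Russell, 2000). A main reason to learn a reward is that it can be optimized again after the dynamics change. Since many rewards explain the same expert, recent theory estimates all of them at once (Metelli et al., 2021).

Zhao, Wang and Bai (2023), henceforth ZWB, do this through a *reward mapping* $\theta\mapsto r^\theta$. Their algorithm RLP returns a pointwise underestimate of each $r^\theta$, which makes it safe to optimize in other environments. Their rate has the form familiar from offline RL, multiplied by a log-covering number of $\Theta$. For the full class, this turns a linear dependence on $S$ into a quadratic one.

However, a planner can also optimize several rewards together, for instance by maximizing the smallest of their returns. This leads to the following question:

<div align="center"><b>How many rewards per parameter does it take to remove the extra factor?</b></div>

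We answer it for tabular episodic problems.

- We extend the transfer guarantee of ZWB to ensembles of $M$ reward mappings (Section 3).
- We give an algorithm, REP, with leading sample complexity $O\big(H^4SC\epsilon^{-2}(\iota+\Lambda/(H+M))\big)$, where $\iota$ is a logarithm. For the full class it improves on RLP by a factor of up to $S$ (Section 4.2).
- We prove a matching lower bound for every learner and every concave way of combining returns. Thus the first $H$ rewards gain only a constant factor, and about $\Lambda$ rewards are needed to reach the single-parameter rate when $\Lambda\gg H$ (Section 4.3).
- We show that dropping concavity and disclosing the target gain at most logarithmic factors (Section 5).

### 1.1 Related work

**Theory of IRL.** Feasible reward sets have been studied with a simulator (Metelli et al., 2021, 2023) and offline (Lazzati et al., 2024). The closest work is ZWB. Their lower bound, $\Omega(H^2SC^\star\min\{S,A\}/\epsilon^2)$, concerns estimation error under an average concentrability coefficient $C^\star$. They give none for planning with the learned rewards. Hao et al. (2026), Tran et al. (2026) and Villin et al. (2026) prove transfer guarantees in other IRL models. We know of no earlier result relating sample complexity to the number of rewards returned.

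**Pessimism beyond pointwise penalties.** The choice of confidence set is known to affect offline rates (Xie et al., 2021; Li et al., 2022). Worst-case planning over a continuum of rewards amounts to regularizing the occupancy measure (Gadot et al., 2023; Liu et al., 2026). Our largest ensemble is a regularizer of this kind. Our contribution is the rate at every finite $M$, and its optimality.

**Several rewards.** Max-min planning is used for apprenticeship learning by Syed and Schapire (2007). Reward ensembles are a practical defense against overoptimization (Coste et al., 2023; Eisenstein et al., 2023). Abel et al. (2021) and Miura (2023) study what one or several rewards can express, with no sampling involved. In multi-reward RL (Chen and Zhang, 2026), the rewards are separate tasks, so their number corresponds to our $|\Theta|$.

**Borrowed techniques.** The signed perturbations in our hard instances follow Metelli et al. (2023) and ZWB. Counting the support of a basic solution is classical for constrained MDPs (Altman, 1999). The resulting $1/M$ law parallels the Gelfand widths of the $\ell_1$ ball (Kashin, 1977).

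## 2 Preliminaries

**MDPs without reward.** The source environment is $(\mathcal S,\mathcal A,H,\mathbb P)$, with $S$ states, $A$ actions and a fixed initial state $s_1$. Policies are Markov and may randomize. Write $d^{\mathbb P,\pi}_h(s,a)$ for the probability that $\pi$ visits $(s,a)$ at step $h$. These occupancies form a polytope whose vertices come from deterministic policies. With $\langle f,g\rangle=\sum_{h,s,a}f_h(s,a)g_h(s,a)$, the return of $\pi$ is $J_{\mathbb P}(\pi;r)=\langle d^{\mathbb P,\pi},r\rangle$.

**Reward mapping.** Let $\pi^{\mathsf E}$ be the expert. The full class $\overline{\mathcal V}\times\overline{\mathcal A}$ consists of all $\theta=(V_h,A_h)_{h\le H}$ with $|V_h(s)|\le H-h+1$ and $0\le A_h(s,a)\le H-h+1$. Setting $V_{H+1}=0$, the reward mapping of ZWB is

$$
r^\theta_h(s,a)=-A_h(s,a)\,\mathbf 1\{a\notin\operatorname{supp}\pi^{\mathsf E}_h(\cdot|s)\}+V_h(s)-[\mathbb P_hV_{h+1}](s,a).
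$$

The learner is given a subset $\Theta$ of the full class.

**Offline data.** The learner sees $K$ independent trajectories of a behavior policy, whose occupancy is $d^{\mathsf b}$. Each step carries one of two kinds of feedback.

- In option 1, it is an action drawn from $\pi^{\mathsf E}_h(\cdot|s_h)$. All positive expert probabilities are at least $\Delta$, and we set $\eta=1/\Delta$.
- In option 2, it is $\mathbf 1\{a_h\in\operatorname{supp}\pi^{\mathsf E}_h(\cdot|s_h)\}$, and we set $\eta=1$.

**Entropy.** Let $\mathcal N_{\rm joint}$ be the least number of points of $\overline{\mathcal V}$ needed to cover the sequences $(V_1,\dots,V_H)$ in $\Theta$ to within $\epsilon/(16H)$ in sup norm. Define

$$
\Lambda=\min\{HS,\ \log\mathcal N_{\rm joint}\}.
$$

Then $\Lambda\le\log|\Theta|$. Also $\Lambda\le H\log\mathcal N$, where $\mathcal N$ is the per-step covering number of ZWB at the same radius.

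## 3 A performance criterion for reward ensembles

### 3.1 Transferable ensembles

A *target* is any transition kernel $\mathbb P'$ on the same spaces. Policies in the target are evaluated with $r^\theta$, which is defined by the source.

**Definition 1 (Coverage).** The pair $(\mathbb P',\pi)$ is *$C$-covered* if, with $0/0=0$,

$$
\sum_a \frac{d_h^{\mathbb P',\pi}(s,a)}{d^{\mathsf b}_h(s,a)}\le C\qquad\text{for all }h,s.
$$

**Definition 2 (Ensemble).** An *$M$-ensemble* assigns to each $\theta\in\Theta$ real-valued rewards $\hat r^\theta_1,\dots,\hat r^\theta_M$ and an *aggregator* $F^\theta:\mathbb R^M\to\mathbb R$. A *plan* for $(\theta,\mathbb P')$ is any policy maximizing

$$
F^\theta\big(J_{\mathbb P'}(\pi;\hat r_1^\theta),\dots,J_{\mathbb P'}(\pi;\hat r_M^\theta)\big).
$$

We require the maximum to be attained, which is automatic for concave $F^\theta$.

**Definition 3 (Transferability).** An ensemble is *$(\epsilon,C)$-transferable to $\mathbb P'$* if

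$$
J_{\mathbb P'}(\hat\pi;r^\theta)\ge J_{\mathbb P'}(\pi;r^\theta)-\epsilon
$$

for every $\theta\in\Theta$, every plan $\hat\pi$, and every $C$-covered $(\mathbb P',\pi)$. It is *$(\epsilon,C)$-transferable* if this holds for all $\mathbb P'$.

Concave aggregators include the mean, the minimum, the soft minimum, and the mean minus a multiple of the standard deviation. Rewards that are merged state by state before planning count as $M=1$, however many were merged.

### 3.2 Relationship with existing guarantees

ZWB call a pair $C^{\sf wtran}$-weakly transferable if every ratio in Definition 1 is at most $C^{\sf wtran}$. For deterministic policies this coincides with Definition 1. In general it implies coverage with $C=AC^{\sf wtran}$.

Their transfer result is stated for a fixed target, but its high-probability event does not involve the target. In our terms, it gives an $(\epsilon,C)$-transferable $1$-ensemble with leading sample complexity $\widetilde O(H^4SC\log\mathcal N/\epsilon^2)$.

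## 4 IRL with reward ensembles

### 4.1 Algorithm

For a fixed $V$, only a few states can have unusually large estimation error. Which states these are depends on $V$, so a pointwise penalty must charge all of them. Our algorithm lets each reward charge just one block of states. A policy that concentrates on a few states is penalized heavily by some member, while a covered policy is penalized lightly by all of them.

**Algorithm 1: Reward Ensemble with Pessimism (REP).** The inputs are the data, $\Theta$, $M\le HS$, $\epsilon$ and $\delta$. Put $\iota=\log(4HSA/\delta)$.

1. Compute the visit counts $N_h(s,a)$ and the empirical kernel $\hat{\mathbb P}$, taken to be zero at unvisited pairs. Set $n_h(s,a)=\max\{N_h(s,a),4\iota\}$.
2. Let $\hat E_h(s)$ be the set of actions that the feedback has shown to be in the expert's support. Set
$$
\tilde r^\theta_h(s,a)=-A_h(s,a)\mathbf 1\{a\notin\hat E_h(s)\}+V_h(s)-[\hat{\mathbb P}_hV_{h+1}](s,a).
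$$
3. If $M\le H$, set $w_j\equiv1$ for all $j$. Otherwise, split $[H]\times\mathcal S$ into blocks $\mathcal B_1,\dots,\mathcal B_M$ of size at most $\lceil HS/M\rceil$, and set $w_j=H\,\mathbf 1_{\mathcal B_j}$.
4. Output $F^\theta=\min$ and $\hat r_j^\theta=\tilde r^\theta-b_j$, where
$$
b_{j,h}(s,a)=\frac{16H^2}{\epsilon\,n_h(s,a)}\Big(4H\iota+(\Lambda+\iota)\,w_j(h,s)\Big).
$$

REP does not need to know $C$. Computing a plan is a linear program over the occupancies of the target.

### 4.2 Theoretical guarantee

**Theorem 1 (Sample complexity of REP).** *Suppose that*

$$
K\ge \frac{2048\,H^4SC}{\epsilon^2}\Big(\iota+\frac{\Lambda}{H+M}\Big)+\frac{4H^2SC\eta\iota}{\epsilon}.
$$

*With probability at least $1-\delta$, the following hold for all $\theta\in\Theta$, all targets $\mathbb P'$ and all policies $\pi$:*

*(a) $\min_jJ_{\mathbb P'}(\pi;\hat r_j^\theta)\le J_{\mathbb P'}(\pi;r^\theta)+\epsilon/4$.*

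*(b) If $(\mathbb P',\pi)$ is $C$-covered, then $\langle d^{\mathbb P',\pi},|\hat r^\theta_j-r^\theta|\rangle\le3\epsilon/4$ for every $j$.*

*Consequently, the output of REP is $(\epsilon,C)$-transferable.*

The proof is in Appendix B. Part (a) replaces the pointwise monotonicity of ZWB. Part (b) makes every member accurate in their metric $D_\Theta^{\mathbb P',\pi}$.

The theorem is new even at $M=1$. For a finite class with $\log\mathcal N\asymp\log|\Theta|$, it reduces the factor $H^4\log|\Theta|$ to $H^4\iota+H^3\log|\Theta|$.

### 4.3 Lower bound

From now on, $H\ge4$, $S\ge6$, $A\ge2$ and $C\ge8$, and $c$ denotes small absolute constants. Learners may randomize. In all hard families, the expert is deterministic and the learner knows both the expert and the behavior policy.

We first identify the benchmark. With one parameter and a known expert, each transition gives an unbiased sample of $r^\theta$. With a known target, this is standard offline RL with noisy rewards of size $O(H)$.

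**Proposition 2 (One parameter).** *Let $\epsilon\le cH$. There are a parameter $\theta$, a known target, and a family of sources, in each of which a deterministic optimal policy of the target is $C$-covered, with the following property. Any algorithm that finds an $\epsilon$-optimal policy with probability $2/3$ on every source needs $K\ge cH^4SC/\epsilon^2$.*

Let $\epsilon_0=c\min\{H,\ H^2/\sqrt{1+M/H}\}$.

**Theorem 3 (Lower bound for concave aggregators).** *Let $M\ge1$, $0\le\Lambda\le HS$ and $\epsilon\le\epsilon_0$. There are a class $\Theta$ with $\log|\Theta|\le\Lambda$ and a family of sources with the following property. Any learner that returns an $(\epsilon,C)$-transferable $M$-ensemble with concave aggregators, with probability $2/3$ on every source, needs*

$$
K\ge c\,\frac{H^4SC}{\epsilon^2}\Big(1+\frac{\Lambda}{H+M}\Big).
$$

*This remains true if the guarantee is required only when a deterministic optimal policy of the target is $C$-covered.*

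The proof (Appendix C.4) offers the planner a choice between a safe state and a branch spread over many states. Since the planner sees only $M$ returns, we can concentrate that branch on about $1+M/H$ states per step without changing the plan. For some parameter, this reverses which choice is better. The difficulty is that the ensemble, and hence the concentrated branch, changes with the parameter.

Theorems 1 and 3 match up to constants when $\Lambda\ge(H+M)\iota$, and up to the factor $\iota$ otherwise. The lower bound with $\Lambda=HS$ applies to the full class, which contains the hard one. For that class, ignoring $\iota$, we obtain three regimes.

| Rewards per parameter | Minimax number of episodes |
|---|---|
| $1\le M\le H$ | $H^4S^2C/\epsilon^2$ |
| $H\le M\le HS$ | $H^5S^2C/(M\epsilon^2)$ |
| $M\ge HS$ | $H^4SC/\epsilon^2$ |

In particular, on the full class RLP is optimal up to logarithms among single-reward methods, and a factor $S$ away from the best ensemble.

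## 5 Known targets and arbitrary aggregators

Theorem 3 uses concavity, and its bad target depends on the source and on the learner's output. Both features can be removed at a logarithmic cost.

**Theorem 4.** *Let $M\ge1$, $0\le\Lambda\le HS$, $H\ge8\log_2S$ and $\epsilon\le\epsilon_0/\log^2S$. There are a class with $\log|\Theta|\le\Lambda$, a family of sources, and a single known target $\mathbb P'$ with the following property. Any learner whose $M$-ensemble, with arbitrary aggregators, is $(\epsilon,C)$-transferable to $\mathbb P'$ with probability $2/3$ on every source needs*

$$
K\ge\frac{c}{\log^3(HS)}\cdot\frac{H^4SC}{\epsilon^2}\Big(1+\frac{\Lambda}{H+M}\Big).
$$

The proof is in Appendix C.5. Unlike Theorem 3, it compares the plan with a covered policy that is randomized and need not be optimal. Both theorems use the convention that the planner may return any maximizer.

## 6 Conclusion

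The extra factor in offline reward transfer can be paid for either with episodes or with rewards, according to the law $1+\Lambda/(H+M)$. Our lower bounds are worst-case over classes of a given entropy, and concern guarantees that hold for all parameters simultaneously, as in ZWB. Rates for individual classes, for online exploration and for function approximation remain open.

## A Technical tools

For a finite set $\mathcal T\subset\mathbb R^n$ and independent fair signs $\zeta_i$, let $Z(\mathcal T)=\max_{t\in\mathcal T}\sum_it_i\zeta_i$.

**(T1) Sudakov minoration for signs** (Talagrand, 2021, Theorem 6.4.1). There is an absolute $c_0\in(0,1]$ such that, if the points of $\mathcal T$ are at pairwise Euclidean distance at least $a$ and satisfy $\|t\|_\infty\le b$, then
$$
\mathbb EZ(\mathcal T)\ge c_0\min\{a\sqrt{\log|\mathcal T|},\ a^2/b\}.
$$

**(T2) Contraction and variance** (Boucheron et al., 2013, Chapters 11 and 3). Applying a $1$-Lipschitz map that fixes $0$ to every coordinate does not increase $\mathbb EZ(\mathcal T)$. Also, $\operatorname{Var}Z(\mathcal T)\le4\max_{t}\|t\|_2^2$.

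**(T3) Optimality condition** (Rockafellar, 1970, Theorem 27.4). If $y^*$ maximizes a concave $F:\mathbb R^M\to\mathbb R$ over a convex set, then $F$ has a supergradient $g$ at $y^*$ such that $y^*$ maximizes $g\cdot y$ over that set.

## B Proof of the upper bound

### B.1 Concentration event

Write $\xi^V_h(s,a)=[(\hat{\mathbb P}_h-\mathbb P_h)V_{h+1}](s,a)$.

**Lemma B.1.** *With probability at least $1-\delta$, all of the following hold.*

*(i) $n_h(s,a)\ge Kd^{\mathsf b}_h(s,a)/2$ for all $h,s,a$.*

*(ii) If $a\in\operatorname{supp}\pi^{\mathsf E}_h(\cdot|s)$ and $d_h^{\mathsf b}(s,a)\ge\eta\iota/K$, then $a\in\hat E_h(s)$.*

*(iii) For every $\theta\in\Theta$ and the occupancy $d$ of every policy in every target,*
$$
\langle d,|\xi^V|\rangle\le\epsilon/4+\max_j\langle d,b_j\rangle .
$$

*Proof.* Fix a triple. Claim (i) is trivial if $Kd_h^{\mathsf b}(s,a)\le8\iota$, and otherwise fails with probability at most $e^{-\iota}$ by the Chernoff bound. In (ii), each episode reveals $a$ with probability at least $d_h^{\mathsf b}(s,a)/\eta$, so the failure probability is again at most $e^{-\iota}$. A union bound for both claims costs $\delta/2$.

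For (iii), first fix $V\in\overline{\mathcal V}$. For each triple, put
$$
Y=\sqrt N\,\xi^V/H,\qquad W=(Y^2-4\iota)_+ .
$$
Condition on all trajectories up to their step-$h$ actions. The variables $Y$ at step $h$ are then independent and $1$-sub-Gaussian, and those at earlier steps are determined. Hence, conditionally,
$$
\mathbb Ee^{W/4}\le1+e^{-\iota}\,\mathbb Ee^{Y^2/4}\le1+\sqrt2\,e^{-\iota}.
$$
Iterating over $h$ gives $\mathbb E\exp(\sum W/4)\le(1+\sqrt2e^{-\iota})^{HSA}\le2$.

Let $\tau=\epsilon/16$. There is a set of at most $e^\Lambda$ points of $\overline{\mathcal V}$ whose convex hull comes within $\tau/H$ of every $V$ in $\Theta$: take either the cover or the $2^{HS}$ vertices of $\overline{\mathcal V}$. By Markov's inequality, except with probability $2e^{-\iota}\le\delta/2$, all of these points satisfy $\sum W\le4(\Lambda+\iota)$.

At every triple,
$$
|\xi^V|\le4H\sqrt{\iota/n}+H\sqrt{W/n}.
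$$
This follows from the definition of $W$ when $N\ge4\iota$, and from $|\xi^V|\le2H$ otherwise. Let $Q=\langle d,d/n\rangle$. For the chosen points, Cauchy–Schwarz and AM–GM give

$$
\langle d,|\xi^V|\rangle\le\big\langle d,4H\sqrt{\iota/n}\big\rangle+2H\sqrt{(\Lambda+\iota)Q}
\le2\tau+\frac{H^2}{\tau}\Big(4H\iota\,\langle d,1/n\rangle+(\Lambda+\iota)Q\Big).
$$

We claim that $Q\le\max_j\langle d,w_j/n\rangle$. If $w_j\equiv1$, this holds because $d\le1$. Otherwise, use $Q\le H\max(d/n)$ and take the block containing the maximizing triple.

Thus $\langle d,|\xi^V|\rangle\le2\tau+\max_j\langle d,b_j\rangle$ at the chosen points. The left side is convex and $2H$-Lipschitz in $V$ for the sup norm. The bound therefore extends to $\Theta$ at an additional cost of $2\tau$. ∎

### B.2 Proof of Theorem 1

Work on the event of Lemma B.1 and let $d=d^{\mathbb P',\pi}$. Since $\hat E_h(s)$ lies in the expert's support and $A_h\ge0$, we have $\tilde r^\theta\le r^\theta+|\xi^V|$. So (iii) gives
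$$
\min_j\langle d,\hat r^\theta_j\rangle=\langle d,\tilde r^\theta\rangle-\max_j\langle d,b_j\rangle\le\langle d,r^\theta\rangle+\epsilon/4,
$$
which is (a).

Now let $d$ be $C$-covered. By (i), $\sum_ad_h(s,a)/n_h(s,a)\le2C/K$. Both choices of weights satisfy $\sum_{h,s}w_j(h,s)\le4H^2S/(H+M)$. Therefore
$$
\langle d,b_j\rangle\le\frac{128H^4SC}{\epsilon K}\Big(\iota+\frac{\Lambda+\iota}{H+M}\Big)\le\frac\epsilon8 .
$$
By (ii) and coverage, the expert actions missing from $\hat E$ have total $d$-mass at most $HSC\eta\iota/K$. Since $A_h\le H$, they contribute at most $\epsilon/4$ to the error. Adding $\langle d,|\xi^V|\rangle\le3\epsilon/8$ and $\langle d,b_j\rangle\le\epsilon/8$ proves (b).

Finally, for a plan $\hat\pi$ and a covered $\pi$,
$$
J_{\mathbb P'}(\hat\pi;r^\theta)+\frac\epsilon4\ \ge\ \min_jJ_{\mathbb P'}(\hat\pi;\hat r_j^\theta)\ \ge\ \min_jJ_{\mathbb P'}(\pi;\hat r_j^\theta)\ \ge\ J_{\mathbb P'}(\pi;r^\theta)-\frac{3\epsilon}4. \qquad∎
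$$

## C Proofs of the lower bounds

### C.1 Hard instance construction

Let $m=2^\ell$ be the largest power of two not exceeding $S-2$, so that $m\ge S/3$. Let $p\le m/2$ be a power of two, and let $0<\nu\le1/16$.

**States.** We use $s_1$, an absorbing *safe* state $s_\circ$, and a set $\mathcal X$ of $m$ states. Each state of $\mathcal X$ has a label $(i,z)\in[p]\times\{\pm1\}$, and all labels are equally frequent. Let $u$ be the uniform distribution on $\mathcal X$.

**Transitions.** At $s_1$, action $a_1$ leads to $u$ and every other action leads to $s_\circ$. There is a set $\mathcal H\subseteq\{2,\dots,\lfloor H/2\rfloor\}$ of $T$ *active* steps. Sources are indexed by $\sigma\in\{\pm1\}^{\mathcal H\times\mathcal X\times[p]}$. At an active step $h$, action $a$ moves $s\in\mathcal X$ to each state labeled $(i,z)$ with probability

$$
\frac{1+\nu\,\chi(a)\,z\,\sigma_{h,s,i}}{m}.
$$

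We take $\chi\equiv1$, except in Section C.3. We use two layouts.

- *Consecutive layout.* Here $T=\lfloor H/2\rfloor-1\ge H/5$ and $\mathcal H=\{2,\dots,T+1\}$.
- *Tree layout.* Identify $\mathcal X$ with $\{0,1\}^\ell$. From step 2 onward there are $T=\lfloor(H/2-1)/(\ell+2)\rfloor$ rounds of $\ell+2$ steps. The first step of a round sends all of $\mathcal X$ to $0^\ell$. Each of the next $\ell$ steps shifts in a bit, which is $0$ for $a_1$ and $1$ otherwise. The last step is active.

At all remaining steps, states of $\mathcal X$ move to $u$.

**Policies.** The expert always plays $a_1$, so its feedback is uninformative. At $s_1$, the behavior policy plays $a_1$ with probability $4/C$ and $a_2$ otherwise. It plays $a_1$ at $s_\circ$, and is uniform on $\{a_1,a_2\}$ in $\mathcal X$.

In both layouts, each state of $\mathcal X$ is visited at each active step with probability at most $5/(Cm)$. In the consecutive layout, $d^{\mathsf b}_h(s,a)\ge1/(Cm)$ for $h\ge2$, $s\in\mathcal X$ and $a\in\{a_1,a_2\}$.

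**Parameters.** Fix $\gamma\in[0,H]$. For $v\in\{\pm1\}^{\mathcal H\times[p]}$, the parameter $\theta^v$ has $V_{h+1}(s)=\frac H2z\,v_{h,i}$ when $h\in\mathcal H$ and $s$ has label $(i,z)$. It has $A_1(s_1,\cdot)=\gamma$, and all other entries are zero. These parameters lie in the full class, and every $V_h$ has mean zero under $u$. With $\lambda=H\nu/(2p)$, the reward $r^v=r^{\theta^v}$ at $s\in\mathcal X$ is

$$
r_h^v(s,a)=V_h(s)-\mathbf 1\{h\in\mathcal H\}\,\lambda\chi(a)\sum_iv_{h,i}\sigma_{h,s,i}. \tag{1}
$$

We draw $\sigma$ uniformly. It suffices to show that the learner fails with probability greater than $1/3$ whenever

$$
K\le\frac{Cmp}{12500\,\nu^2}. \tag{2}
$$

### C.2 Some lemmas

**Lemma C.1 (Hidden signs).** *Assume (2). There is a $\sigma$-field $\mathcal F$, containing the data and the learner's randomness, under which each sign is either* revealed *(determined by $\mathcal F$) or* hidden*. Given $\mathcal F$, the hidden signs are independent and fair. Call $(h,s)\in\mathcal H\times\mathcal X$* good *if at least $p/2$ of its signs are hidden. Then:*

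*(i) Each $(h,s)$ is good with probability at least $1-2e^{-p/8}$.*

*(ii) If $p=1$, each sign is revealed with probability at most $1/20$.*

*Proof.* Let $D_{h,s,i}$ be the sum of $\chi(a)z$ over observed step-$h$ transitions from $s$ to states with first label $i$. The likelihood factorizes over signs. So the posterior is a product measure, with means $\mu=\tanh(D\operatorname{artanh}\nu)$, and $|\mu|\le2\nu|D|$.

We realize this posterior as follows. Independently for each sign, with probability $|\mu|$ set it to $\operatorname{sgn}\mu$ and call it revealed. Otherwise toss a fair coin. Let $\mathcal F$ be generated by the data, the learner's randomness and the set of revealed signs.

Fix $\sigma$, a pair $(h,s)$ with visit probability $q$, and $w\in\{\pm1\}^p$. By (2), $Kq\nu^2\le p/2500$. The quantity $\sum_iw_iD_{h,s,i}$ is a sum of $K$ independent variables $Y\in\{0,\pm1\}$ with $\mathbb EY^2=q$ and $|\mathbb EY|\le q\nu$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get $\mathbb Ee^{16\nu Y}\le e^{272q\nu^2}$. A union bound over $w$ gives

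$$
\Pr\Big(\nu\sum_i|D_{h,s,i}|>\frac p8\Big)\le2^pe^{-2p+272p/2500}\le e^{-p}.
$$

Outside this event, $\sum_i|\mu_{h,s,i}|\le p/4$. Hoeffding's inequality then bounds the probability of more than $p/2$ revealed signs by $e^{-p/8}$. This proves (i).

For (ii), $\mathbb E|\mu|\le2\nu(Kq\nu+\sqrt{Kq})\le2(1/2500+1/50)<1/20$. ∎

The next lemma handles weights that depend arbitrarily on the parameter.

**Lemma C.2 (Parameter-dependent weights).** *Let $c_1=c_0/128$, $k\ge1$ and $|I|\ge40k/c_1^2$. Let $\mathcal U$ contain at least half of $\{\pm1\}^I$. For each $v\in\mathcal U$, let $y^v\in\mathbb R_{\ge0}^{I\times\mathcal X}$ satisfy $\sum_sy^v_{i,s}\le1$ for all $i$, and*

$$
\sum_{i\in I}\omega^v_i\ge\frac{|I|}{8k},\qquad\text{where }\ \omega_i^v=\min\Big\{\frac1k,\ \sum_s(y^v_{i,s})^2\Big\}. \tag{3}
$$

*Then, for independent fair signs $\zeta$, with probability at least $9/10$,*
$$
\max_{v\in\mathcal U}\sum_{i,s}y^v_{i,s}v_i\zeta_{i,s}\ge\frac{c_1|I|}{\sqrt k}.
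$$

*Proof.* Define the clipped vectors $t^v_{i,s}=v_i\min\{y^v_{i,s},k^{-1/2}\}$. If $v_i\ne v_i'$, the corresponding entries of $t^v$ and $t^{v'}$ have opposite signs. Hence, whatever $y^{v'}$ is,
$$
\|t^v-t^{v'}\|_2^2\ge\sum_i\omega_i^v\,\mathbf 1\{v_i\ne v'_i\}.
$$
Put $\Omega=\sum_i\omega_i^v$. For $v'$ uniform on the cube, the right side has mean $\Omega/2$, and $\sum_i(\omega^v_i)^2\le\Omega/k$. By Hoeffding's inequality, it is at most $\Omega/4$ with probability at most $e^{-k\Omega/8}\le e^{-|I|/64}$.

Greedy selection therefore finds at least $\frac12e^{|I|/64}\ge e^{|I|/128}$ vectors $t^v$ at pairwise squared distance at least $|I|/(32k)$. By (T1) with $b=k^{-1/2}$, their expected maximum is at least $c_0|I|/(64\sqrt k)=2c_1|I|/\sqrt k$.

By (T2), the unclipped maximum has at least this mean, and has variance at most $4|I|$. Chebyshev's inequality bounds the failure probability by $4k/(c_1^2|I|)\le1/10$. ∎

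**Choices for Theorems 3 and 4.** Let $\Theta$ consist of all $\theta^v$, and let $p$ be the largest power of two not exceeding $\Lambda/(6H)$. We use this choice only when $\Lambda\ge6H$. Then $p\le m/2$ and $\log|\Theta|\le\Lambda$. Set

$$
k=\frac{4(T+M+1)}T,\qquad G=\frac{c_1Tp}{\sqrt k},\qquad \nu=\frac{32\epsilon\sqrt k}{c_1HT},\qquad\text{so that }\lambda G=16\epsilon .
$$

Since $k\le4(H+M)/T$, the restrictions on $\epsilon$ give $\nu\le1/16$ in the respective layouts. Moreover,

$$
\frac pk\ge c\,\frac TH\cdot\frac{\Lambda}{H+M},\qquad
\frac{Cmp}{12500\,\nu^2}\ge c\Big(\frac TH\Big)^3\frac{H^4SC}{\epsilon^2}\cdot\frac{\Lambda}{H+M}. \tag{4}
$$

Let $\Gamma=\sum_{h,i}\big|\frac1m\sum_s\sigma_{h,s,i}\big|$, so that $\mathbb E\Gamma\le Tp/\sqrt m$. If $p/k$ exceeds a large absolute constant, then so does $m/k$, and Markov's inequality gives

$$
\Pr\big(\Gamma+\mathbb E[\Gamma\,|\,\mathcal F]\le G/4\big)\ge9/10. \tag{5}
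$$

Given $\mathcal F$-measurable distributions $x^v_h$ on $\mathcal X$, we will apply Lemma C.2 conditionally on $\mathcal F$, with

$$
I=\mathcal H\times[p],\qquad y^v_{(h,i),s}=x^v_h(s)\,\mathbf 1\{(h,s,i)\text{ hidden}\},\qquad Z_v=\sum_{h,i,s}y^v_{(h,i),s}\,v_{h,i}\sigma_{h,s,i}. \tag{6}
$$

Its conclusion then reads $\max_vZ_v\ge G$.

### C.3 Proof of Proposition 2

Use the consecutive layout with $p=1$, $v\equiv1$ and $\gamma=0$. Set $\chi(a_1)=1$, $\chi(a_2)=-1$, and $\chi=0$ on other actions. Choose $\nu$ so that $\lambda T=5\epsilon$. In the target, every transition leads to $u$.

By (1), all returns lie in $[-5\epsilon,5\epsilon]$. The value $5\epsilon$ is attained by playing $a_1$ at inactive steps and the action with $\chi(a)=-\sigma_{h,s,1}$ at active steps. This deterministic policy is $C$-covered.

By Lemma C.1(ii), any $\mathcal F$-measurable policy has expected return at most $5\epsilon/20$. Its regret lies in $[0,10\epsilon]$ and has mean at least $4.75\epsilon$. So the regret exceeds $\epsilon$ with probability at least $3.75/9>1/3$. The right side of (2) is of order $H^4SC/\epsilon^2$. ∎

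### C.4 Proof of Theorem 3

If $\Lambda/(H+M)$ is below a large absolute constant, Proposition 2 suffices, because a plan for a known target is a policy computed from the data. Otherwise use the consecutive layout with $\gamma=8\epsilon$. By (4), we may assume that $p/k$ exceeds any required constant.

For distributions $x=(x_h)_{h\in\mathcal H}$ on $\mathcal X$, put $x_h=u$ at inactive steps. Let $\mathbb P[x]$ be the target with the same first choice and safe state as the source, in which every transition into $\mathcal X$ that arrives at step $h$ has law $x_h$. The safe branch has true return $-8\epsilon$. The other branch has true return
$$
R^v(x)=\sum_{h\ge2}\sum_sx_h(s)\,r^v_h(s,a_1),
$$
regardless of the actions played in it.

**Step 1: Targets that share a plan.** Fix $v$, and let $\hat r_1,\dots,\hat r_M,F$ be the output for $\theta^v$. Let $\pi^v$ be a plan in $\mathbb P[u]$, with return vector $y^*$, and take $g$ from (T3). Then $\pi^v$ is optimal in $\mathbb P[u]$ for the scalar reward $r^g=\sum_jg_j\hat r_j$.

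Actions in $\mathcal X$ do not affect transitions, so $\pi^v$ maximizes $r^g_h(s,\cdot)$ wherever it reaches $\mathcal X$. Redefine it to do so at unreached states as well. Put
$$
L_j(x)=\sum_{h\ge2}\sum_{s,a}x_h(s)\,\pi^v_h(a|s)\,\hat r_{j,h}(s,a).
$$

Suppose that $L_j(x)=L_j(u)$ for all $j$. Then $\pi^v$ has return vector $y^*$ in $\mathbb P[x]$. The best $r^g$-return inside $\mathcal X$ is $\sum_jg_jL_j(x)$, which is unchanged, and the safe branch is also unchanged. So every return vector $y$ in $\mathbb P[x]$ satisfies $g\cdot y\le g\cdot y^*$, and
$$
F(y)\le F(y^*)+g\cdot(y-y^*)\le F(y^*).
$$
Thus $\pi^v$ is also a plan in $\mathbb P[x]$.

**Step 2: A concentrated target.** By Lemma C.1(i) and Markov's inequality, at least half of the pairs $(h,s)$ are good with probability at least $9/10$. Condition on such an outcome of $\mathcal F$.

Let $\bar R^v(x)=\mathbb E[R^v(x)\,|\,\mathcal F]$, which is affine in $x$. Consider the polytope of all $x$ with $0\le x_h(s)\le1/k$, with $x_h(s)=1/m$ at pairs that are not good, and with
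$$
\sum_sx_h(s)=1\ \ (h\in\mathcal H),\qquad L_j(x)=L_j(u)\ \ (j\le M),\qquad \bar R^v(x)=\bar R^v(u).
$$
It contains $u$ because $m\ge k$. Let $x^v$ be a vertex.

There are $T+M+1$ displayed equations. Hence at most $T+M+1$ good coordinates of $x^v$ lie strictly between $0$ and $1/k$, and their total mass is at most $T/4$. The good pairs carry mass at least $T/2$. So mass at least $T/4$ sits on good coordinates equal to $1/k$, which gives
$$
\sum_{(h,s)\text{ good}}x_h^v(s)^2\ge\frac T{4k}.
$$
Each good pair has at least $p/2$ hidden signs, and $\sum_sx_h^v(s)^2\le1/k$ for every $h$. The weights (6) therefore satisfy (3). By Lemma C.2, with conditional probability at least $9/10$, some $v$ has $Z_v\ge G$.

**Step 3: The shared plan fails in one target.** With probability at least $7/10$, such a $v$ exists and the event in (5) holds. By (1), both $|R^v(u)|$ and $|\bar R^v(u)|$ are then at most $\lambda G/4=4\epsilon$. Consequently,
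$$
R^v(u)\ge-4\epsilon,\qquad R^v(x^v)=\bar R^v(x^v)-\lambda Z_v\le4\epsilon-16\epsilon=-12\epsilon .
$$

In $\mathbb P[u]$, entering $\mathcal X$ is better than the safe branch by at least $4\epsilon$. In $\mathbb P[x^v]$, it is worse by at least $4\epsilon$. Each target has a deterministic $C$-covered optimal policy: always $a_1$ in the first, and $a_2$ followed by $a_1$ in the second.

Let $\alpha=\pi_1^v(a_1|s_1)$. The plan $\pi^v$ has regret at least $4(1-\alpha)\epsilon$ in the first target and at least $4\alpha\epsilon$ in the second. One of these is at least $2\epsilon$. Since $T\ge H/5$, (2) and (4) finish the proof. ∎

### C.5 Proof of Theorem 4

If $\Lambda/(H+M)$ is below a large constant times $\log^2(HS)$, Proposition 2 suffices. Otherwise use the tree layout with $\gamma=0$. Here $T\ge cH/\log S$, so by (4) we may assume that $p/k$ exceeds a large constant times $\log(HS)$.

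**Step 1: The target.** Let $\mathbb P'$ be the source with $\nu=0$, modified so that every first action leads to $u$. If a policy has state distributions $x_h$ at the active steps, then by (1) its true return is
$$
-\lambda\sum_{h,s,i}x_h(s)\,v_{h,i}\,\sigma_{h,s,i}.
$$
Let $\pi$ play $a_1$ first and then uniformly on $\{a_1,a_2\}$. Each of its occupancy ratios is at most $C/2$ and it uses two actions, so it is $C$-covered. Its return is at least $-\lambda\Gamma$ for every $v$.

**Step 2: A concentrated plan.** Fix $v$ and a plan for it. In $\mathbb P'$, every round starts from $u$ and is followed by $u$, whatever the policy. So the occupancy in each round can be chosen separately, as any mixture of deterministic policies for that round. Each such deterministic policy reaches a single state at the active step.

Keep the plan fixed outside the rounds. The mixture weights that preserve its return vector form a nonempty polytope, defined by nonnegativity and $T+M$ equations. A vertex gives another plan, for any aggregator, whose distributions satisfy
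$$
\sum_{h\in\mathcal H}|\operatorname{supp}x^v_h|\le T+M.
$$
At least $3T/4$ of these supports have size at most $k$. At those steps, $\|x_h^v\|_2^2\ge1/k$.

**Step 3: A bad parameter.** By Lemma C.1(i) and a union bound, all pairs are good with probability at least $9/10$. Condition on such an outcome of $\mathcal F$.

At a step with $\|x_h^v\|_2^2\ge1/k$, put $q_i=\sum_s(y^v_{(h,i),s})^2$. Then $q_i\le\|x^v_h\|_2^2$ and $\sum_iq_i\ge p\|x_h^v\|_2^2/2$. Hence
$$
\sum_i\min\{1/k,\,q_i\}\ge\sum_i\frac{q_i}{k\|x_h^v\|_2^2}\ge\frac p{2k}.
$$
So (3) holds for every $v$.

It remains to control the revealed signs. Let $\bar\sigma=\mathbb E[\sigma\,|\,\mathcal F]$. For uniform $v$, the sub-Gaussian maximal inequality gives $\mathbb E\max_s|\sum_iv_{h,i}\bar\sigma_{h,s,i}|\le\sqrt{2p\log(2m)}$. By Markov's inequality, at least half of all $v$ satisfy
$$
\sum_h\max_s\Big|\sum_iv_{h,i}\bar\sigma_{h,s,i}\Big|\le2T\sqrt{2p\log(2m)}\le G/4 .
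$$
Let $\mathcal U$ be this set. By Lemma C.2, with conditional probability at least $9/10$, some $v\in\mathcal U$ has $Z_v\ge G$. The corresponding plan has true return at most $-3\lambda G/4=-12\epsilon$.

On the event in (5), $\pi$ has return at least $-4\epsilon$. The learner therefore fails with probability at least $7/10$ under (2). Together with (4) and $T\ge cH/\log S$, this proves the theorem. ∎
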